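# Sharp Bounds on Spurious Subtype Structure in Multiple Response Regression with Response-Defined Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple response regression can be fitted to several groups at once in order to separate common from group-specific structure. Existing methods treat the group labels as given. In cancer studies, however, the labels are often computed from the gene expressions that later serve as responses, and labeling alone can then create differences between groups. In this paper, we ask how large these differences can be when the population is a single Gaussian. For both the score and the likelihood ratio criterion, we show that a worst labeling into $G$ groups uses only $G-1$ linear combinations of the variables. For two equal groups, the score criterion is at most $2/\pi$, and the geometric mean of the determinants of the conditional inverse covariance matrices is inflated by at most $\pi/(\pi-2)$. Both constants are sharp. We also find the exact score bound for unequal groups. Conversely, every sufficiently diffuse covariance difference below $2/\pi$ is produced exactly by some labeling. The bounds hold asymptotically for high dimensional samples, uniformly over all clustering algorithms.

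**Keywords:** Clustering; Covariance estimation; Gaussian partition; Hermite weight; Multiple response; Regression

## 1 Introduction

When samples fall into several groups, it is often of interest to learn which relationships among the variables differ between groups. Guo et al. [1] studied this problem for Gaussian graphical models. Lee et al. [2] extended it to multiple response regression. They estimated a coefficient matrix and a conditional inverse covariance matrix for each group, under a Gaussian mixture model with known labels.

Their application shows that a label can be known because it was computed from the data. The groups are the four glioblastoma subtypes of Verhaak et al. [3], which are defined by gene expression, and the responses are taken from the 840 signature genes of those subtypes. In such a design, even a homogeneous population can show subtype-specific coefficients and edges. It is therefore natural to ask how much of this structure labeling alone can create.

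For group means, the answer is classical. A split of a Gaussian variable explains at most the fraction $2/\pi$ of its variance [4], and Hartigan [5] derived the asymptotic theory of the corresponding test for clusters. Liu et al. [6] calibrated the 2-means criterion against a single high dimensional Gaussian. Gao et al. [7] tested differences of means conditionally on the output of a specified clustering algorithm. Topaz [8] showed that covariance alone can produce apparent subtypes in the Mapper algorithm.

Less is known when covariances and regression coefficients may also differ, as in the criterion of Scott and Symons [9]. For two equal groups, the entropy of the label bounds the likelihood ratio criterion by $\log 4$. The score criterion is the Hermite weight of the label on degrees one and two. Borell's theorem [10] bounds it by about $0.88$, and hypercontractivity gives its order for small groups [11, Section 9.5]. Heilman [12] studied the degree-two weight of symmetric sets and showed that balls and their complements need not be optimal. Among balanced sets, half-spaces maximize the weight on degree one, but Mossel et al. [13] showed that they do not maximize the weight up to degree three. To our knowledge, the exact bound up to degree two was not known, and neither was the exact likelihood bound.

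In this paper, we reduce both problems to dimension $G-1$ and solve them for two equal groups. We also solve the score problem for two groups of any sizes. The reduction perturbs an optimal labeling by translations. This idea comes from Gaussian isoperimetry. Barchiesi et al. [14] used it together with a small barycenter term, and Heilman and Tarter [15] used it to reduce noise stability problems to dimension $G-1$. For first moments alone, the reduction appears in Khot and Naor [16]. Our new step is an exact cancellation in the second variation, which holds for both statistical criteria.

Section 2 defines the criteria, and Section 3 states our results. Examples are given in Section 4, followed by a discussion in Section 5. All proofs are in the Appendix.

## 2 Methodology

Let $x\in\mathbb R^p$ be the predictors and $y\in\mathbb R^m$ the responses. Write $w=(x^T,y^T)^T$ and $d=p+m$. We suppose that the population is homogeneous, meaning that $w$ has a nonsingular Gaussian distribution. Then
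$$y=b_0+\mathbf B^Tx+\varepsilon,\qquad \varepsilon\sim N(0,\mathbf C^{-1}),$$
with $\varepsilon$ independent of $x$. Let $W=\mathrm{Cov}(w)^{-1/2}(w-Ew)\sim N(0,I_d)$.

### 2.1 Labeling Rules

A label is any random variable $z\in\{1,\ldots,G\}$ defined jointly with $w$. It is described by the *rule* $f=(f_1,\ldots,f_G)$, where $f_g(W)=P(z=g\mid W)$. Randomized rules cover labels that depend on genes left out of the analysis. Define
$$\alpha_g=P(z=g),\qquad \mu_g=E(W\mid z=g),\qquad M_g=E(WW^T\mid z=g)-I .$$
We assume that every $\alpha_g$ is positive and write $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_G)$. The covariance of $W$ in group $g$ is $V_g=I+M_g-\mu_g\mu_g^T$. It is positive definite because the conditional distribution has a density. Note that $\sum_g\alpha_g\mu_g=0$ and $\sum_g\alpha_gM_g=0$.

Let $\mathbf B^{(g)}$ and $\mathbf C^{(g)}$ be the coefficient matrix and the inverse residual covariance of the population least squares regression of $y$ on $x$, with an intercept, within group $g$. These are the targets of a Gaussian likelihood fit that treats $z$ as known.

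### 2.2 Measures of Heterogeneity

Define
$$\psi_R(\mu,M)=|\mu|^2+\tfrac12\|M\|_F^2,\qquad \psi_L(\mu,M)=\operatorname{tr}M-\log\det(I+M-\mu\mu^T).$$
Both functions are convex and nonnegative. Our two criteria are
$$R=\sum_{g}\alpha_g\psi_R(\mu_g,M_g),\qquad L=\sum_g\alpha_g\psi_L(\mu_g,M_g)=-\sum_g\alpha_g\log\det V_g. \tag{1}$$
They are the limits, per observation, of the score and likelihood ratio statistics for equality of $G$ Gaussian distributions.

The corresponding likelihood ratio for the regression of $y$ on $x$ is
$$D=\sum_g\alpha_g\log\det \mathbf C^{(g)}-\log\det \mathbf C .$$
By the Schur complement formula,
$$L-D=\log\det\mathrm{Cov}(x)-\sum_g\alpha_g\log\det\mathrm{Cov}(x\mid z=g)\ge0. \tag{2}$$
The inequality holds because $\log\det$ is concave and increasing. It is an equality when $z$ is independent of $x$.

### 2.3 Sample Statistics

Suppose that a sample $w_1,\ldots,w_n$ is divided into groups with proportions $\hat\alpha_g$. All sample covariances use the sample size as divisor. For a set $J$ of variables, let $\hat\Gamma$ and $\hat\Gamma_g$ be their pooled and within-group sample covariances, and put
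$$\hat L(J)=\log\det\hat\Gamma-\sum_g\hat\alpha_g\log\det\hat\Gamma_g .$$

In high dimensions, one usually looks for a few differences only. Let $\mathcal Q$ be the span of the constant function and at most $k$ monomials of degree one or two in the coordinates of $w$. Define
$$\hat R(\mathcal Q)=\sum_g\hat\alpha_g\max_{Q\in\mathcal Q,\ Q\text{ nonconstant}}\frac{(\bar Q_g-\bar Q)^2}{\widehat{\mathrm{Var}}(Q)} .$$
Here $\bar Q_g$ and $\bar Q$ are the within-group and overall sample means of $Q$, and $\widehat{\mathrm{Var}}$ is the variance under the Gaussian distribution fitted to the pooled sample. If $\mathcal Q$ contains all quadratics, this is the sample version of $R$.

## 3 Theoretical Properties

Let $r(\boldsymbol\alpha)$ and $\ell(\boldsymbol\alpha)$ be the maxima of $R$ and $L$ over rules on $\mathbb R^{G-1}$ with proportions $\boldsymbol\alpha$. The following theorem shows that additional variables cannot increase them.

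**Theorem 1**—Suppose that the population is homogeneous.

1. (Dimension reduction) For all $p$ and $m$, every label with proportions $\boldsymbol\alpha$ satisfies $R\le r(\boldsymbol\alpha)$ and $D\le L\le\ell(\boldsymbol\alpha)$.
2. (Attainment) If $m\ge p+G-1$, each of the equalities $R=r(\boldsymbol\alpha)$ and $D=\ell(\boldsymbol\alpha)$ holds for some label that is a function of the responses alone.

The group means always span at most $G-1$ dimensions, but the matrices $M_g$ can have full rank. Theorem 1 states that spreading covariance differences over more dimensions gains nothing.

For two groups with proportions $a$ and $1-a$, we write $r(a)$ and $\ell(a)$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail probability.

**Theorem 2**—Let $G=2$ and $0<a\le1/2$.

1. (Shape) Each of $r(a)$ and $\ell(a)$ is attained by dividing the real line into an interval, possibly unbounded, and its complement.
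2. (Equal groups) We have $r(1/2)=2/\pi$ and $\ell(1/2)=\log\{\pi/(\pi-2)\}$, both attained by a median split. Hence every label that divides a homogeneous population into two equal groups satisfies
$$|\mu_1|^2+\tfrac12\|M_1\|_F^2\le\frac2\pi,\qquad \big(\det \mathbf C^{(1)}\det \mathbf C^{(2)}\big)^{1/2}\le\frac{\pi}{\pi-2}\det \mathbf C .$$
3. (Unequal groups) If $a<1/2$, then $r(a)$ is attained when the smaller group is $\{|W+s|>h\}$, and
$$r(a)=\frac{\{\phi(h-s)-\phi(h+s)\}^2+\frac12\{(h-s)\phi(h-s)+(h+s)\phi(h+s)\}^2}{a(1-a)} .$$
Here $h=h(s)$ solves $\bar\Phi(h-s)+\bar\Phi(h+s)=a$. If $a\le a_*=2\bar\Phi(\sqrt3)\approx0.083$, then $s=0$. Otherwise $s$ is the unique positive solution of
$$sh\coth(sh)=1+s^2 .$$

The quantity $a(1-a)R$ is the squared norm of the projection of $f_1$ on the Hermite polynomials of degrees one and two. Theorems 1 and 2 therefore give the exact Gaussian inequality for the weight up to degree two, at every volume. Half-spaces are optimal only at volume $1/2$.

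A median split creates a difference in means only. The next theorem shows that almost the whole bound $2/\pi$ can instead be spent on a prescribed difference in covariances, provided that no direction carries much of it.

**Theorem 3**—Let $0<\eta<1$, and let $M$ be a symmetric $d\times d$ matrix with
$$\tfrac12\|M\|_F^2\le(1-\eta)^2\,\frac2\pi,\qquad \|M\|_{op}\le\frac{\eta^2}{1000}.$$
Then there is a nonrandomized label with $\alpha_1=\alpha_2=1/2$, $\mu_1=\mu_2=0$ and $M_1=-M_2=M$.

To interpret this, take two centered regression models with joint covariances $\Gamma_1$ and $\Gamma_2$. Put $\Gamma=(\Gamma_1+\Gamma_2)/2$ and $M=\frac12\Gamma^{-1/2}(\Gamma_1-\Gamma_2)\Gamma^{-1/2}$. If $\frac12\|M\|_F^2>2/\pi$, no equal split of a Gaussian population has their first two moments. Under the conditions of Theorem 3, some equal split of $N(0,\Gamma)$ has exactly those moments, and hence the same $\mathbf B^{(g)}$ and $\mathbf C^{(g)}$, including all their zeros.

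A clustering algorithm computes each label from the whole sample. The following theorem covers all such algorithms, together with any data-dependent choice of variables.

**Theorem 4**—Let $w_1,\ldots,w_n$ be independent observations from a nonsingular Gaussian distribution on $\mathbb R^d$, $d\ge2$, where $d$ and the distribution may depend on $n$. Fix $G$ and $\eta>0$. The following bounds hold uniformly over all divisions of the sample with $\min_g\hat\alpha_g\ge\eta$.

1. (Sparse score) If $k\log d=o(n)$, then
$$\max_{\mathcal Q}\hat R(\mathcal Q)\le r(\hat{\boldsymbol\alpha})+O_p\Big(\sqrt{k\log d/n}\Big).$$
2. (Likelihood after screening) If $q^2+q\log d=o(n)$, then
$$\max_{|J|\le q}\hat L(J)\le \ell(\hat{\boldsymbol\alpha})+O_p\Big(\sqrt{(q^2+q\log d)/n}\Big).$$

No sparsity or eigenvalue condition is placed on the population covariance. A test that rejects homogeneity when a statistic exceeds its bound by a fixed positive margin has type I error tending to zero, however the labels were obtained. The constants cannot be lowered once $q\ge G-1$ and $k\ge(G-1)(G+2)/2$, with $d\ge G-1$. To see this, apply an optimal rule to $G-1$ standardized coordinates and use the law of large numbers.

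## 4 Examples

**Example 1 (Sign reversal).** Let $x,\varepsilon_1,\varepsilon_2$ be independent standard normal variables, with $y_1=x+\varepsilon_1$ and $y_2=\varepsilon_2$. Put $u=(y_1+y_2)/\sqrt3$ and split at the median of $|u|$. The variance of $u$ in the two groups is about $1\mp0.857$. Hence $\mathrm{Cov}(x,y_2\mid z)\approx\mp0.286$ and $\mathrm{Var}(x\mid z)\approx1\mp0.286$. The coefficient of $x$ for $y_2$ is about $-0.40$ in one group and $0.22$ in the other, although $x$ and $y_2$ are independent.

**Example 2 (Number of unique edges).** Let $H$ be the adjacency matrix of a graph with bounded degree and $N$ edges. Consider two equal, centered groups with no predictor effects, $\mathbf C^{(1)}=I$ and $\mathbf C^{(2)}=I+\rho H$. Then $M=\rho H(2I+\rho H)^{-1}$, so
$$\tfrac12\|M\|_F^2=\{1+O(\rho)\}N\rho^2/4 .$$
Suppose that $\rho\to0$ and $N\rho^2\to c$. If $c<8/\pi$, a label computed from homogeneous responses eventually produces exactly these $N$ unique edges, whatever the graph. If $c>8/\pi$, eventually no label does.

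**Example 3 (More than two groups).** Comparing each group with the union of the others gives
$$R\le\sum_g(1-\alpha_g)\,r(\alpha_g).$$
Theorem 2 gives $r(1/4)\approx0.66$, so $R<2$ for four equal groups. For $G$ equal groups, the bound is $\{2+o(1)\}\log^2G$ as $G\to\infty$. The label $z=\arg\max_{g\le G}|W_g|$ attains this asymptotically, since it has $(M_g)_{gg}\sim2\log G$.

## 5 Discussion

In this paper, we determine how much subtype-specific structure can be created by labeling a single Gaussian population. The amount need not decrease with the sample size, but it is bounded independently of the numbers of responses and predictors.

Our closed forms do not cover every case. For unequal groups, $\ell(a)$ is given as a maximum over a one-parameter family of intervals. For $G\ge3$, the exact constants are reduced to a partition problem in $\mathbb R^{G-1}$, which we have not solved.

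The bounds rely on the Gaussian assumption, so exceeding them is evidence against a single Gaussian and does not by itself establish discrete subtypes. Theorem 3 concerns the first two moments, which are all that Gaussian likelihood methods use. Higher moments may still reveal a mixture below the threshold. Finally, Theorem 4 is asymptotic, and we make no claim that the findings of [2] are artifacts. Assessing them would require finite sample critical values.

## A Proof

We use three standard facts.

**(F1)** Let $\varphi$ be a finite vector of integrable functions of $W$. As $f$ ranges over all rules, the vectors $(E[f_g\varphi])_{g\le G}$ form a compact convex set. Each point of this set is attained by a nonrandomized rule [17].

**(F2)** A polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\|Q\|_t\le(t-1)\|Q\|_2$ for $t\ge2$ [11].

**(F3)** A real random variable with density at most $c$ has variance at least $1/(12c^2)$.

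### A.1 Proof of Theorem 1

#### A.1.1 A perturbed problem

Let $F$ be either $R$ or $L$, and let $\psi$ be the corresponding function in (1). Adding coordinates that the rule ignores does not change $F$, so we may assume $d\ge G-1$. Denote the prescribed proportions by $\boldsymbol\alpha^0$, and let $F^*$ be the maximum of $F$ over rules on $\mathbb R^d$ with these proportions.

Let $\xi(f)=(Ef_g,E[f_gW],E[f_gWW^T])_{g\le G}$. For $0<\epsilon<1$, define
$$\Omega=\sum_g\alpha_g\psi(\mu_g,M_g)+\epsilon\sum_g\alpha_g|\mu_g|^2-\epsilon^{-1}|\boldsymbol\alpha-\boldsymbol\alpha^0|^2 .$$
This is a smooth function of $\xi$ near the moment vector of any rule with positive proportions. By (F1), it has a maximizer $f$ among rules with $\alpha_g\ge\alpha_g^0/2$ for all $g$. The two sums in $\Omega$ are bounded on this compact set, and the maximum is at least $F^*$. Therefore
$$|\boldsymbol\alpha(f)-\boldsymbol\alpha^0|^2=O(\epsilon),\qquad F(f)\ge F^*-O(\epsilon). \tag{3}$$
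For small $\epsilon$, the constraints on the proportions are inactive. Thus $\xi(f)$ is a local maximizer over the convex set of all moment vectors.

The gradient of $\Omega$ at $\xi(f)$ defines polynomials $Q_g$ of degree at most two through
$$\nabla\Omega\cdot\xi(f')=\sum_gE[f_g'Q_g].$$
The Hessian matrix of $Q_g$ is $\Theta_g=2\nabla_M\psi(\mu_g,M_g)$, that is,
$$\Theta_g=2M_g\ \text{ for }R,\qquad \Theta_g=2(I-V_g^{-1})\ \text{ for }L. \tag{4}$$

By first order optimality, $f$ maximizes $\sum_gE[f'_gQ_g]$ over all rules $f'$. Put $\Psi=\max_gQ_g$. Then $f_g=0$ almost everywhere on $\{Q_g<\Psi\}$. Two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree. Hence
$$\sum_gf_gQ_g=\Psi,\qquad \sum_gf_g\nabla Q_g=\nabla\Psi\qquad\text{almost everywhere}. \tag{5}$$

#### A.1.2 Translations

Fix a unit vector $v$ orthogonal to every $\mu_g$, and let $f^t(\cdot)=f(\cdot+tv)$. For any polynomial $P$,
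$$E[f_g^t(W)P(W)]=E\big[f_g(W)P(W-tv)e^{tv^TW-t^2/2}\big].$$
Thus $\xi(t)=\xi(f^t)$ is smooth. Using dots for derivatives at $t=0$, we obtain
$$\dot\alpha_g=\alpha_gv^T\mu_g=0,\qquad \dot\mu_g=M_gv=(V_g-I)v. \tag{6}$$
Since $t=0$ is a local maximizer of $\Omega(\xi(t))$,
$$\nabla^2\Omega[\dot\xi,\dot\xi]+\nabla\Omega\cdot\ddot\xi\le0. \tag{7}$$

For the second term in (7), let $\chi(t)=E\Psi(W+tv)$. Expand the quadratic $Q_g(W)$ exactly around $W+tv$ and use (5). This gives
$$\nabla\Omega\cdot\xi(t)=\chi(t)-t\chi'(t)+\frac{t^2}2\sum_g\alpha_g(t)\,v^T\Theta_gv .$$
By the Gaussian shift formula, (5) and $v^T\mu_g=0$,
$$\chi''(0)=E\big[(v^TW)\,v^T\nabla\Psi(W)\big]=\sum_g\alpha_gv^T\Theta_g(I+M_g)v .$$
Therefore
$$\nabla\Omega\cdot\ddot\xi=-\chi''(0)+\sum_g\alpha_gv^T\Theta_gv=-\sum_g\alpha_gv^T\Theta_gM_gv. \tag{8}$$

The first term in (7) is the second derivative of $\Omega$ along the line $\xi(0)+t\dot\xi$. On this line the proportions are constant, while $\mu_g$ and $M_g$ are affine in $t$. The second derivative of $\psi(\mu_g,M_g)$ is
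$$2|\dot\mu_g|^2+\|\dot M_g\|_F^2\ \text{ for }R,\qquad 2\dot\mu_g^TV_g^{-1}\dot\mu_g+\|V_g^{-1/2}\dot V_gV_g^{-1/2}\|_F^2\ \text{ for }L .$$
By (4) and (6), the first summand equals $v^T\Theta_gM_gv$ in both cases. After summation over groups, it cancels (8) exactly. The second summand is nonnegative, so (7) implies
$$2\epsilon\sum_g\alpha_g|M_gv|^2\le0 .$$
Hence $M_gv=0$ for every $g$.

#### A.1.3 Dimension reduction and attainment

Since $\sum_g\alpha_g\mu_g=0$, we can rotate so that all $\mu_g$ lie in the span of the first $G-1$ coordinates. We have shown that every $M_g$ then vanishes outside its leading $(G-1)\times(G-1)$ block. Averaging $f$ over the other coordinates gives a rule on $\mathbb R^{G-1}$ with the same proportions and the same value of $F$.

Let $\epsilon\to0$. By (3) and (F1), a subsequence of the moment vectors of these rules converges to that of a rule on $\mathbb R^{G-1}$ with proportions $\boldsymbol\alpha^0$ and $F\ge F^*$. Together with (2), this proves the first part.

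If $m\ge p+G-1$, the kernel of $\mathbf B$ contains linearly independent vectors $u_1,\ldots,u_{G-1}$. The variables $u_j^Ty$ are jointly independent of $x$. Standardize them jointly and apply an optimal rule, which can be taken nonrandomized by (F1). The resulting label attains the maximum and is independent of $x$, so $D=L$ by (2). This completes the proof.

### A.2 Proof of Theorem 2

#### A.2.1 Shape

Now $W$ is a scalar. For fixed $Ef_1=a$, each criterion is a convex function of
$$c_1=E[f_1W],\qquad c_2=E[f_1(W^2-1)].$$
It is zero at the origin and positive at a maximizer, so its gradient at a maximizer is nonzero. By first order optimality, $f_1$ maximizes $E[f_1Q]$ subject to $Ef_1=a$, for a nonconstant polynomial $Q$ of degree at most two. By the Neyman–Pearson lemma, $f_1$ is the indicator of a superlevel set of $Q$. This proves the first part.

#### A.2.2 The score bound

We have $R=U/\{a(1-a)\}$, where $U=c_1^2+c_2^2/2$. The value of $U$ is unchanged by reflection and by taking complements. It is therefore enough to compare half-lines with the sets $\{|W+s|>h\}$, $s\ge0$, of probability $\beta\in\{a,1-a\}$.

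Fix $\beta$, let $h=h(s)$, and put $t=sh$. As $s\to\infty$, the set tends to a half-line, whose value $U_\infty$ is the same for both choices of $\beta$. With $\gamma=\sqrt{2/\pi}\,e^{-(h^2+s^2)/2}$, direct integration gives
$$c_1=\phi(h-s)-\phi(h+s)=\gamma\sinh t,$$
$$c_2=(h-s)\phi(h-s)+(h+s)\phi(h+s)=\gamma(h\cosh t-s\sinh t).$$

Differentiating the probability constraint gives $h'=\tanh t$. As $s$ increases, probability enters the set at $h-s$ and leaves it at $-h-s$, both at the rate $\omega=\phi(h-s)(1-h')>0$. Hence $c_1'=2h\omega$ and $c_2'=-4hs\omega$, and for $s>0$,
$$U'(s)=4h\omega\gamma\sinh t\cdot\Lambda(s),\qquad \Lambda(s)=1+s^2-t\coth t .$$

At a positive zero of $\Lambda$, we have $st'=t+s^2\tanh t=2t-\tanh t$. Therefore
$$s\Lambda'(s)=2(t\coth t-1)-\Big(\coth t-\frac t{\sinh^2t}\Big)(2t-\tanh t)=-\frac{\sinh^2t+t\tanh t-2t^2}{\sinh^2t}.$$
This is negative, because $\sinh^2t>t^2+t^4/3$ and $\tanh t\ge t-t^3/3$. Thus $\Lambda$ has at most one positive zero, and it changes from positive to negative there.

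As $s\to\infty$, we have $h-s\to\bar\Phi^{-1}(\beta)$ and $\Lambda(s)=1-s(h-s)+o(1)$.

Suppose that $\beta\ge1/2$. If $\beta>1/2$, then $\Lambda\to\infty$. If $\beta=1/2$, then $h-s=O(\bar\Phi(s))$, so $\Lambda\to1$. In both cases $\Lambda$ is positive on $(0,\infty)$, and $U$ increases to $U_\infty$. In particular, $r(1/2)=4\phi(0)^2=2/\pi$.

Suppose that $\beta=a<1/2$. Then $\Lambda\to-\infty$, so the maximum of $U$ exceeds $U_\infty$. Near zero, $h(s)=h(0)\{1+s^2/2+O(s^4)\}$, and
$$\Lambda(s)=\{1-h(0)^2/3\}s^2+O(s^4).$$
When $h(0)=\sqrt3$, the expansion becomes $\Lambda(s)=-4s^4/5+O(s^6)$. If $a\le a_*$, then $h(0)\ge\sqrt3$, so $\Lambda$ is negative throughout and the maximum is at $s=0$. If $a>a_*$, then $\Lambda$ is initially positive and the maximum is at its unique zero. This proves the third part.

#### A.2.3 The likelihood bound

An interval of probability $1/2$ contains zero. By reflection, a bounded one can be written as $[-b_1,b_2]$ with $0<b_1\le b_2$ and
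$$\int_0^{b_1}\phi=\bar\Phi(b_2).$$
In particular, $b_1<0.675$ and $b_2>0.674$. Put
$$\mu=2\{\phi(b_1)-\phi(b_2)\},\qquad \nu=2\{b_1\phi(b_1)+b_2\phi(b_2)\}.$$
The variances on the interval and on its complement are $V_1=1-\mu^2-\nu$ and $V_2=1-\mu^2+\nu$. A median split has both variances equal to $1-2/\pi$. It therefore suffices to show that $V_1V_2\ge(1-2/\pi)^2=0.1320\ldots$.

Suppose that $b_2\le1.7$. We use $\phi(1.7)=0.0940\ldots$ and $\bar\Phi(1.7)=0.0445\ldots$. First,
$$\mu^2\le4\{\phi(0)-\phi(1.7)\}^2<0.373 .$$
Next, $b_1\ge\bar\Phi(1.7)/\phi(0)>0.111$. The function $b\phi(b)$ increases on $[0,1]$ and then decreases, so $b_1\phi(b_1)>0.043$ and $b_2\phi(b_2)>0.159$. Hence $\nu>0.404$ and $V_2>1.03$. By (F3), $V_1\ge\pi/24$. Thus $V_1V_2>0.134$.

Suppose that $b_2>1.7$. We have $b_1\phi(b_1)\le\bar\Phi(b_2)\le\phi(b_2)/b_2$. The function $\phi(b)(b+1/b)^2$ decreases for $b\ge1.7$ and is below $1/2$ at $1.7$. Therefore
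$$\nu^2\le4\phi(b_2)^2(b_2+1/b_2)^2\le2\phi(b_2).$$
Moreover,
$$e:=2/\pi-\mu^2\ge4\phi(b_2)\{2\phi(0)-\phi(b_2)\}\ge2.8\,\phi(b_2).$$
Since $2(1-2/\pi)\times2.8>2$, we conclude that
$$V_1V_2-(1-2/\pi)^2=2(1-2/\pi)e+e^2-\nu^2>0 .$$
This completes the proof.

### A.3 Proof of Theorem 3

We seek a function $F=f_1-f_2$ with values in $[-1,1]$ such that $EF=0$, $E[FW]=0$ and $E[F(WW^T-I)]=M$. By (F1) and the separation theorem, such a function exists, and can be taken with values $\pm1$, provided that
$$\tfrac12\operatorname{tr}(\Theta M)\le E|Q| \tag{9}$$
for every $Q=c+b^TW+\frac12(W^T\Theta W-\operatorname{tr}\Theta)$ with $\Theta$ symmetric.

Averaging $Q(W)$ and $Q(-W)$ does not increase $E|Q|$, so we may take $b=0$. The case $\Theta=0$ is trivial. By rotation and scaling, we may assume that $\Theta=\mathrm{diag}(\theta_i)$ and $\sum_i\theta_i^2=2$.

Let $\tau=\eta/54$ and $X_i=\theta_i(W_i^2-1)/2$. Let $Q_0$ be the sum of the $X_i$ with $|\theta_i|\le\tau$, and let $\sigma^2$ be its variance. The remaining indices satisfy $\sum|\theta_i|\le2/\tau$. Applying the Cauchy–Schwarz inequality to the small eigenvalues gives
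$$\tfrac12\operatorname{tr}(\Theta M)\le(1-\eta)\sigma\sqrt{2/\pi}+\|M\|_{op}/\tau\le(1-\eta)\sigma\sqrt{2/\pi}+\eta/18. \tag{10}$$

For independent centered summands with total variance $\sigma^2>0$, the $L^1$ Wasserstein distance between their sum and $N(0,\sigma^2)$ is at most $\sigma^{-2}\sum E|X_i|^3$ [18]. Since $E|W_i^2-1|^3\le\sqrt{120}$, this distance is at most $3\tau$ for $Q_0$. Let $Z$ be standard normal. By Jensen's inequality,
$$E|Q|\ge E|c+Q_0|\ge E|c+\sigma Z|-3\tau\ge\sigma\sqrt{2/\pi}-\eta/18 .$$
This bound is trivial when $\sigma=0$.

By Hölder's inequality and (F2), we also have $E|Q|\ge\|Q\|_2^3/\|Q\|_4^2\ge1/9$. Combining the two lower bounds with weights $1-\eta$ and $\eta$ gives
$$E|Q|\ge(1-\eta)\sigma\sqrt{2/\pi}+\eta/18 .$$
Together with (10), this proves (9) and completes the proof.

### A.4 Proof of Theorem 4

All constants below depend only on $G$ and $\eta$.

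#### A.4.1 Approximation by a population rule

Consider $\mathcal N$ linear spaces of polynomials of degree at most two. Suppose that each contains the constants and has dimension at most $k+1$, and that $\delta_n=\{(k+\log\mathcal N)/n\}^{1/2}\to0$. In each space, choose a basis $\varphi=(1,\varphi^\circ)$ that is orthonormal under the population distribution. Define
$$\Delta_n=\max_{\varphi}\ \max_{z_1,\ldots,z_n}\ \min_f\Big|\Big(\frac1n\sum_{i:z_i=g}\varphi(w_i)-E[f_g\varphi]\Big)_{g\le G}\Big| .$$
We claim that $\Delta_n=O_p(\delta_n)$.

The convex set in (F1) has support function $u\mapsto E\max_gu_g^T\varphi$. Therefore
$$\Delta_n\le\max_\varphi\sup_{|u|\le1}\Big\{\frac1n\sum_i\max_gu_g^T\varphi(w_i)-E\max_gu_g^T\varphi\Big\}.$$

The vector contraction inequality [19] states that, for a 1-Lipschitz function $T$ on $\mathbb R^G$, a class of $\mathbb R^G$-valued functions $h$, and independent random signs $e_i,e_{ig}$,
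$$E\sup_h\sum_ie_iT(h(w_i))\le\sqrt2\,E\sup_h\sum_{i,g}e_{ig}h_g(w_i).$$
Apply it after symmetrization, with $T$ the maximum of the coordinates. This gives
$$E\Delta_n\le2\sqrt2\,G\;E\max_\varphi\Big|\frac1n\sum_ie_i\varphi(w_i)\Big| .$$
Each norm is at most twice a maximum of linear forms over a $1/2$-net of the unit sphere, of size at most $5^{k+1}$. By (F2), the summands in these linear forms are centered and uniformly subexponential. Bernstein's inequality and a union bound give $E\Delta_n=O(\delta_n+\delta_n^2)$, which proves the claim.

We also need that $r$ and $\ell$ are Lipschitz away from the boundary of the simplex. Let $f$ be a rule on $\mathbb R^{G-1}$ with all $\alpha_g\ge\eta/2$, and let $|\boldsymbol\alpha'-\boldsymbol\alpha|\le t\eta/2$ with $t\le1/2$. Then
$$(1-t)f+\boldsymbol\alpha'-(1-t)\boldsymbol\alpha$$
is a rule with proportions $\boldsymbol\alpha'$. Its moments differ from those of $f$ by $O(t)$. Both criteria are Lipschitz on the compact convex set of moment vectors with proportions at least $\eta/4$, so the assertion follows.

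#### A.4.2 Sparse score

There are at most $(d+1)^{2k}$ spaces $\mathcal Q$, so $\delta_n=O(\sqrt{k\log d/n})$. Each space involves at most $2k$ variables. Standardize these jointly under the population distribution, and let $\bar W$ and $\hat V$ be their sample mean and covariance. The usual Gaussian concentration bounds [20] and a union bound give
$$|\bar W|+\|\hat V-I\|_{op}=O_p\Big(\sqrt{k\log d/n}\Big)$$
uniformly over the sets of variables.

For $Q=c+b^TW+\frac12W^T\Theta W$, we have $\mathrm{Var}(Q)=|b|^2+\frac12\|\Theta\|_F^2$ and
$$\widehat{\mathrm{Var}}(Q)=|\hat V^{1/2}(b+\Theta\bar W)|^2+\tfrac12\|\hat V^{1/2}\Theta\hat V^{1/2}\|_F^2 .$$
The ratio of the two variances is thus $1+O_p(\sqrt{k\log d/n})$ uniformly. Up to this factor, $\hat R(\mathcal Q)$ equals
$$\sum_g\hat\alpha_g|\bar\varphi^\circ_g-\bar\varphi^\circ|^2\le\sum_g\hat\alpha_g|\bar\varphi_g^\circ|^2 .$$

Let $f$ be the approximating rule from A.4.1. With probability tending to one, all its proportions exceed $\eta/2$. By Bessel's inequality, $|E[f_g\varphi^\circ]|\le1$. The last sum is therefore within $O(\Delta_n)$ of
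$$\sum_g\frac{|E[f_g\varphi^\circ]|^2}{\alpha_g(f)}\le R(f)\le r(\boldsymbol\alpha(f))\le r(\hat{\boldsymbol\alpha})+O(\Delta_n).$$
The first inequality holds because $\varphi^\circ$ is an orthonormal family of centered quadratics, and the second is Theorem 1. This proves the first part.

#### A.4.3 Likelihood after screening

Apply A.4.1 to the spaces of all quadratics in at most $q$ variables. There are at most $(d+1)^q$ such spaces, each of dimension $O(q^2)$. Hence $\delta_n=O(\sqrt{(q^2+q\log d)/n})$.

Standardize the variables in $J$ jointly under the population distribution. Let $(\hat\mu_g,\hat M_g)$ and $(\hat\mu,\hat M)$ be the within-group and pooled sample moments. Since $\hat M=\sum_g\hat\alpha_g\hat M_g$ and $\psi_L\ge0$,
$$\hat L(J)=\sum_g\hat\alpha_g\psi_L(\hat\mu_g,\hat M_g)-\psi_L(\hat\mu,\hat M)\le\sum_g\hat\alpha_g\psi_L(\hat\mu_g,\hat M_g).$$

Let $f$ be the approximating rule, averaged so that it depends only on the variables in $J$. With probability tending to one, its proportions exceed $\eta/2$. Its parameters $(\alpha_g,\mu_g,M_g)$ are then within $O(\Delta_n)$ of the sample values, in the Euclidean and Frobenius norms.

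Bessel's inequality gives $\psi_R(\mu_g,M_g)\le2/\eta$. Every unit linear combination of the standardized variables has conditional density at most $2\phi(0)/\eta$, so (F3) gives $V_g\succeq(\pi\eta^2/24)I$. Write $V=I+M-\mu\mu^T$. We have
$$\psi_L\le|\mu|^2+\|V^{-1}\|_{op}\|V-I\|_F^2,\qquad \nabla\psi_L=\big(2V^{-1}\mu,\ V^{-1}(V-I)\big).$$
Thus $\psi_L$ and its gradient are bounded, independently of $q$, on a ball of fixed radius around $(\mu_g,M_g)$. By Theorem 1,
$$\hat L(J)\le L(f)+O(\Delta_n)\le\ell(\hat{\boldsymbol\alpha})+O(\Delta_n).$$
This completes the proof.
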